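# Clustering Is Necessary for Support Vector Machine Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukan, Baykal, Feldman and Rus showed that data which cluster well have small coresets for Support Vector Machine (SVM) training. Their coreset size is governed by a clustering bound $t$ on the total sensitivity. We prove converses that hold for every data set, with $t$ taken at the best clustering. For linear SVMs, every set of $n$ points with $t\gg\log n$ has a copy whose coresets all have $\Omega(t)$ points. The copy has the same labels, and the same distances and optimal value up to a factor $1+O(\sqrt{\log n/t})$. For the Laplace kernel no copy is needed. In any dimension, every coreset of every data set has $\Omega(t/\log n)$ points, and the total sensitivity is $\Omega(t/\log^{1/4}n)$. The exponent $1/4$ is optimal. Under label noise, we determine the smallest constant-accuracy coreset size of every point set up to logarithmic factors.

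## 1 Introduction

When a training set is too large to handle directly, one can train on a *coreset*: a small weighted set on which every model has nearly the same cost as on the full data. Some SVM inputs have no small coreset, so useful guarantees must depend on the input.

Tukan et al. [18] obtained such a guarantee by relating SVMs to clustering. They bound the *sensitivity* of a point, its largest possible share of the objective, by the size of its cluster and its distance to the centroid. With the best clustering, these bounds sum to a constant multiple of

$$t^*=\min_{k\ge1}\,(k+\tau_k),\qquad \tau_k=\frac{\lambda\,\mathrm{cost}_k}{\sqrt{\mathrm{opt}}}.$$

Here $\mathrm{cost}_k$ is the $k$-median cost, $\lambda$ is the regularization parameter, and $\mathrm{opt}$ is the optimal SVM value. Sampling then gives coresets of size $O(\varepsilon^{-2}t^*d\log 2t^*)$ in $\mathbb R^d$. They conjecture that the approach extends to other kernels.

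This bound looks wasteful. It sees the SVM only through the number $\mathrm{opt}$, and it treats a point far from the margin exactly like a support vector. The lower bound in [18] concerns one specially built input, so it leaves room for large improvements on other data. We ask how much room there is.

### 1.1 Our Contributions

1. **Linear SVMs.** Every data set with $t^*\gg\log n$ has a nearly isometric copy whose coresets need $\Omega(t^*)$ points (Theorem 1). So a guarantee that depends only on the labels and on approximate values of the distances and of $\mathrm{opt}$ cannot beat $t^*$ by more than a constant factor on any such input.
2. **The Laplace kernel.** On every data set, every coreset is itself a good set of $k$-median centers, and has $\Omega(t^*/\log n)$ points (Theorem 2).
3. **Sensitivities.** For this kernel, the bound of [18] is within $O(\log^{1/4}n)$ of the true total sensitivity on every data set (Theorem 3). This gap is attained (Proposition 1).
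4. **Optimal size under noise.** For the same kernel, arbitrary points and noisy labels, the smallest constant-accuracy coreset has size $\min_k(k+\tau_k^2)$, up to logarithmic factors (Corollary 1).

No constant depends on the dimension, and the lower bounds allow coresets made of synthetic points. Items 2–4 extend to all Matérn kernels of smoothness $\nu<1$. For $\nu>1$, the gap in item 3 can be polynomial.

## 2 Related Work

Lower bounds are known for coresets of regularized classifiers [9,14,18] and for SVM sketches [3,13]. Dimension-free sampling bounds were introduced in [2]. Alishahi et al. [1] then showed that, in our normalization, the worst-case sample size for the hinge loss on bounded data is $\Theta((\lambda n)^2/\varepsilon^2)$. All these lower bounds construct particular hard inputs. To our knowledge, ours are the first that match the clustering bound on an arbitrary given input.

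Among data-dependent upper bounds, Munteanu et al. [16] use a measure of class overlap, of which our Definition 4 is a regularized analogue. Axiotis et al. [5] use clustering to estimate a single Hölder loss.

The closest results to Theorem 3 are those of Pauwels, Bach and Vert [17] and Chen and Yang [8], who relate Matérn ridge leverage scores to the data density. Their results are asymptotic, in fixed dimension, and concern the quadratic loss. Like [17], we test with localized functions. For the hinge loss we must also move a well-classified point to the margin, and we need estimates free of the dimension.

We borrow several tools. The radii in Lemma 1 are a variant of those of Mettu and Plaxton [15], and their sum was related to facility location by Bădoiu et al. [6]. Lemma 2 glues embeddings at different scales, an idea from metric embedding theory [11]. The function in Lemma 3 is a Gaussian-process posterior variance. Lemma 6 follows the Rademacher method of [1,2]. The hypercube example uses the Fourier form of Enflo's argument [10].

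## 3 Problem Definition

Let $P$ be a multiset of $n$ points $p=(x_p,y_p)\in\mathbb R^d\times\{\pm1\}$ in which both labels occur. Let $\lambda\in(0,1]$ and $L=\ln(2n)$.

A kernel $K$ has a feature map $\phi$ into its reproducing kernel Hilbert space. For linear SVMs, $\phi(x)=x$. A *query* is a function $g(x)=\langle w,\phi(x)\rangle+b$, and we write $\|g\|=\|w\|$. As in [18], the bias $b$ is not regularized. With $h(p,g)=[1-y_pg(x_p)]_+$, put

$$H(P,g)=\lambda\sum_{p\in P}h(p,g),\qquad F(P,g)=\tfrac12\|g\|^2+H(P,g).$$

Let $g^*$ minimize $F(P,\cdot)$, with value $\mathrm{opt}>0$. Set $W=\sqrt{2\,\mathrm{opt}}$, so that $\|g^*\|\le W$.

**Definition 1 (ε-coreset).** Let $S$ be any finite set of labeled points, with weights $v\ge0$ of total $V$. Put $H(S,g)=\lambda\sum_s v(s)h(s,g)$ and $F(S,g)=\frac V{2n}\|g\|^2+H(S,g)$. Then $S$ is an *ε-coreset* if $|F(S,g)-F(P,g)|\le\varepsilon F(P,g)$ for all $g$.

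This is the definition of [18] without the requirement $S\subseteq P$. We always assume $0<\varepsilon\le1/2$. Taking $g=0$ first, and then a general $g$, gives

$$|V-n|\le\varepsilon n,\qquad |H(S,g)-H(P,g)|\le\varepsilon\big(H(P,g)+\|g\|^2\big).\tag{1}$$

Our lower bounds use only (1), which also holds if the coreset keeps the regularizer unchanged.

*Clustering.* Let $\rho(x,x')=\|\phi(x)-\phi(x')\|$. Let $\mathrm{cost}_k$ be the least sum of distances from the vectors $\phi(x_p)$ to a set of $k$ centers. Define $\tau_k$ and $t^*$ as in Section 1, and let

$$T^*=\min_{k\ge1}\,(k+\tau_k^2).$$

The bound of [18] splits each class into at most $k$ parts, with centroids $c(p)$. Using the exact optimum, it equals

$$t=4k+\frac{3\lambda}{\sqrt{2\,\mathrm{opt}}}\sum_p\|\phi(x_p)-c(p)\|.$$

Replacing a center by the centroid at most doubles the cost of a part. Hence the least possible $t$ lies in $[2t^*,5t^*]$.

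*Kernels.* Write $G_\sigma(x,x')=e^{-\sigma\|x-x'\|^2}$. The Matérn kernel of smoothness $\nu$ is

$$K_\nu=\int_0^\infty G_\sigma\,\theta(\sigma)\,d\sigma,\qquad \theta(\sigma)=\frac{4^{-\nu}}{\Gamma(\nu)}\,\sigma^{-1-\nu}e^{-1/(4\sigma)}.$$

The Laplace kernel is $K_{1/2}(x,x')=e^{-\|x-x'\|}$. Other bandwidths follow by rescaling the data. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $\nu$.

## 4 Method

To refute a small coreset, we find a direction that vanishes on the coreset and is large on the data. This alone is not enough, since the hinge loss ignores changes at points beyond the margin. We therefore start from a cheap query that brings the relevant points to the margin.

For linear SVMs, Algorithm 1 appends coordinates that supply both ingredients. The projection in Line 4 prevents the last block of coordinates from helping to predict the labels.

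> **Algorithm 1:** HARD-COPY$(P,\lambda,\eta,k)$
>
> 1. Compute $g^*$ and an optimal solution $(\alpha_p)$ of the dual SVM.
> 2. Let $\bar g_p$ be $g^*(x_p)$ clipped to $[-1,1]$.
> 3. Let $z_p\in\mathbb R^k$ be the vectors of Lemma 2.
> 4. Let $\bar z=\sum_p\alpha_py_pz_p$, and let $Q$ be the orthogonal projection onto $\bar z^\perp$.
> 5. Return the points $x'_p=\big(x_p,\ \sqrt\eta\,\bar g_p/W,\ \sqrt\eta\,Qz_p\big)$ with labels $y_p$.

A Matérn kernel with $\nu<1$ gives enough weight to narrow Gaussians that both ingredients can be built inside its own feature space.

## 5 Analysis

We first introduce a local measure of clusterability. We then state the two lower bounds on coreset size, the lower bound on sensitivity, and a matching upper bound. All proofs are in the Appendix.

### 5.1 Preliminaries

**Definition 2 (Sensitivity).** The sensitivity of $p$ and the total sensitivity are

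$$s(p)=\sup_g\frac{\frac1{2n}\|g\|^2+\lambda h(p,g)}{F(P,g)},\qquad \mathfrak S=\sum_ps(p).$$

Fix a finite multiset of points and a price $\kappa>0$. Let $N(p,r)$ and $N^\circ(p,r)$ count its points in the closed and open $\rho$-balls of radius $r$ around $p$. The *radius* of $p$ is

$$r_p=\min\{r>0:\ rN(p,r)\ge\kappa\}.$$

**Lemma 1 (after [6,15]).** We have $r_pN^\circ(p,r_p)\le\kappa$ and $|r_p-r_q|\le\rho(x_p,x_q)$. Moreover, $\sum_pr_p\ge\frac14\min_k(k\kappa+\mathrm{cost}_k)$.

### 5.2 Lower Bound for Linear SVMs

**Definition 3 (η-copy).** A set $P'=\{(x'_p,y_p)\}$ in a Euclidean space is an *η-copy* of $P$ if $(1-\eta)\mathrm{opt}(P)\le\mathrm{opt}(P')\le\mathrm{opt}(P)$ and, for all $p,q$,

$$\|x_p-x_q\|\le\|x'_p-x'_q\|\le(1+\eta)\|x_p-x_q\|.$$

For $\eta\le1/2$, a copy has the same $\tau_k$ up to a constant factor, because moving centers to data points at most doubles the cost.

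**Lemma 2.** Let $k\ge CL$ and $\mathrm{cost}_k>0$. There are vectors $z_p\in\mathbb R^k$ with $\|z_p-z_q\|\le\|x_p-x_q\|$ such that every subspace of codimension at most $k/1600$ contains a unit vector $a$ with

$$\sum_p|\langle a,z_p\rangle|\ge c\,\frac{\mathrm{cost}_k}{\sqrt{kL}}.$$

**Theorem 1.** Let $P$ be any data set, let $\eta\in(0,1/2]$, and put

$$M=\min_{k\ge1}\Big(k+\frac{\eta^2\tau_k^2}{\varepsilon L}\Big).$$

If $M\ge CL$, then $P$ has an η-copy of dimension at most $d+M$ whose ε-coresets all have at least $cM$ points. In particular, if $t^*\ge CL/\eta^2$, then $P$ has an η-copy whose $\frac12$-coresets all have at least $ct^*$ points.

### 5.3 Lower Bound for Rough Kernels

In the rest of Section 5, $0<\nu<1$. The next lemma gives a function that is small exactly near a prescribed set.

**Lemma 3.** Let $X\subset\mathbb R^d$ have between $1$ and $m$ points, and let $\delta\in(0,1)$. There are functions $\Psi^X_\sigma:\mathbb R^d\to[0,1]$, for $\sigma\ge1$, such that:

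1. $\Psi^X_\sigma\le\delta$ on $X$;
2. $\Psi^X_\sigma(x)\ge1/2$ whenever $\sigma\,\mathrm{dist}(x,X)^2\ge\ln(2m/\delta)$, where dist is Euclidean;
3. for bounded measurable $a$ with compact support in $[1,\infty)$, the function $\int a(\sigma)\Psi^X_\sigma\,d\sigma$ is a query for $K_\nu$ of squared norm at most $Cm\int a(\sigma)^2\sigma^{1+\nu}d\sigma$.

**Theorem 2.** Let $P$ be any data set, and let $S$ be an ε-coreset for $K_\nu$ with $m\le n$ points. Then

$$\Big(\frac{\lambda}{\sqrt{\mathrm{opt}}}\sum_p\rho(x_p,S)\Big)^2\le C\varepsilon\,mL^{1+\nu}\min\Big\{mL^\nu,\ \frac{\lambda n}{\mathrm{opt}}\Big\}.$$

Consequently, the size $m$ of any ε-coreset satisfies

$$m\ge\frac{c\,t^*}{L^{\nu+1/2}}\qquad\text{and}\qquad m\ge\frac{\mathrm{opt}}{\lambda n}\cdot\frac{c\,T^*}{L^{1+\nu}}.$$

### 5.4 Lower Bound for Sensitivity

For $A\ge1$, let $\omega_A$ be the symmetric triangular probability density on $[A,3A]$. The *bump* at $x_0$ is

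$$\chi_A(x)=\int\omega_A(\sigma)\,G_\sigma(x,x_0)\,d\sigma.$$

**Lemma 4.** For the kernel $K_\nu$, every query $g$ satisfies $\|(g-g(x_0))\chi_A\|\le C\|g\|$.

The constant depends on neither the scale $A$ nor the dimension. This implies that any point can be brought to the margin at cost $O(\mathrm{opt})$.

**Lemma 5.** For the kernel $K_\nu$ and every $p\in P$, some query $g_1$ has $y_pg_1(x_p)\le1$, $\|g_1\|\le CW$ and $H(P,g_1)\le2\,\mathrm{opt}$.

**Theorem 3.** Let $P$ be any data set and use the kernel $K_\nu$. Let $r_p$ be the radius of $p$ within its own class, at price $\kappa=\sqrt{\mathrm{opt}}/\lambda$. Then

$$\frac{c}{L^{\nu/2}}\cdot\frac{r_p}\kappa\le s(p)\le\frac{3r_p}\kappa\quad\text{for all }p,\qquad\text{and}\qquad\frac{c\,t^*}{L^{\nu/2}}\le\mathfrak S\le3t^*.$$

The upper bounds here follow the argument of [18]. That paper chooses $k$ heuristically. Minimizing $k+\tau_k$ is facility location with opening cost $\kappa$, so the algorithm of [15] finds a choice within a constant factor of the best.

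### 5.5 Upper Bound for Noisy Labels

**Definition 4.** $P$ is *μ-mixed* if $\lambda\sum_p(1+|g(x_p)|)\le\mu F(P,g)$ for every query $g$. It is *doubled* if every location carries both labels equally often.

**Lemma 6.** The following hold for any kernel.

1. For every $k$, a μ-mixed set has an ε-coreset $S\subseteq P$ of size at most $C(\mu^2k\ln(2k)+\tau_k^2)/\varepsilon^2$.
2. Doubled sets are 2-mixed.
3. Suppose $\|\phi\|\le1$, the labels are independent with $\Pr[y_p=1]\in[\beta,1-\beta]$, and $n\ge C/\beta^2$. Then $P$ is $(C/\beta^2)$-mixed with probability at least $0.99$.

**Corollary 1.**

1. Take any points in any dimension, the Laplace kernel, and labels as in Lemma 6(3). With probability at least $0.99$, the smallest $\frac12$-coreset has between $c_\beta T^*/L^{3/2}$ and $C_\beta T^*L$ points.
2. Take the linear kernel and any doubled set with $T^*\ge CL^2$. Every $\frac12$-copy has a $\frac12$-coreset of at most $CT^*L$ points, and some $\frac12$-copy needs $cT^*/L$ points.

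Thus, at constant accuracy, Theorems 1 and 2 are tight up to logarithms for these labelings, whatever the geometry of the points.

## 6 Results on Explicit Data Sets

Two doubled sets show that the exponent in Theorem 3 and the restriction to rough kernels are both needed. *Cube* has the locations $\{\pm d^{-1/2}\}^d$, so $n=2^{d+1}$. *Line* has $n/2$ equally spaced locations in $[0,1]$.

**Proposition 1.** For $\lambda=1$ and large $n$, the following bounds hold.

| Data set | Kernel | $t^*$ | $\mathfrak S$ |
|---|---|---|---|
| Cube | Matérn, $\nu<1$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n/\log^{\nu/2}n)$ |
| Line | Gaussian, or Matérn with $\nu>1$ | $\Omega(n^{1/4})$ | $O(n^{1/4-c})$ |
| Line | Linear | $\Omega(n^{1/4})$ | $O(\log n)$ |

In the last row, sensitivity sampling [7] gives $\frac12$-coresets of polylogarithmic size. So Theorem 1 would be false without the passage to a copy.

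## 7 Conclusion

Clustering was known to be sufficient for small SVM coresets. We showed that it is also necessary: up to a small distortion for linear SVMs, and with no distortion for rough Matérn kernels. For the Laplace kernel, the largest factor by which any analysis can improve the sensitivity bound of [18] on any input is $\Theta(\log^{1/4}n)$.

We determined the optimal coreset size only for mixed data at constant accuracy. The size for general labels, its exact dependence on $\varepsilon$, and the case $\nu=1$ remain open.

## A Proofs of the Results in Sections 5 and 6

### A.1 Proof of Lemma 1

The first claim follows by letting $r$ increase to $r_p$. The second holds because the ball of radius $r_q+\rho(x_p,x_q)$ around $p$ contains the ball of radius $r_q$ around $q$.

For the third, scan the points by nondecreasing radius. Make $p$ a center unless a center already lies within $2r_p$ of it. The resulting $k$ centers have cost at most $2\sum_pr_p$. The closed balls of radius $r_o$ around the centers $o$ are disjoint.

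Every $q$ in the ball of $o$ has $r_q\ge r_o/2$. Otherwise $q$ was scanned before $o$, leaving a center within $2r_q<r_o$ of $q$ and hence within $2r_o$ of $o$. So each ball contributes at least $\kappa/2$ to $\sum_pr_p$. Therefore $k\kappa+\mathrm{cost}_k\le4\sum_pr_p$. ∎

### A.2 Proof of Lemma 2

Use the radii of all of $P$ at price $\kappa=\mathrm{cost}_k/k$, and let $R=\sum_pr_p$. For every $j$ we have $j\kappa+\mathrm{cost}_j\ge\mathrm{cost}_k$, by the first term if $j\ge k$ and by the second otherwise. Lemma 1 gives

$$R\ge\mathrm{cost}_k/4=k\kappa/4.$$

*An embedding with variable bandwidth.* For $j\in\mathbb Z$, let $\Phi_j$ be the feature map of $G_{\sigma_j}$, where $\sigma_j=4^{1-j}L$. Let $\gamma_j(s)=\cos(\frac\pi2(s-j))$ for $|s-j|<1$, and $\gamma_j(s)=0$ otherwise. The curve $s\mapsto(\gamma_j(s))_j$ lies on the unit sphere and has speed $\pi/2$. Define the unit vectors

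$$e_p=\bigoplus_j\gamma_j(\log_2r_p)\,\Phi_j(x_p).$$

Every scale $j$ used by $p$ satisfies $L/r_p^2\le\sigma_j\le16L/r_p^2$.

Let $\Delta=\|x_p-x_q\|$ and suppose $r_p\le r_q$. Since $\|\Phi_j(x_p)-\Phi_j(x_q)\|^2\le2\sigma_j\Delta^2$ and $r_q-r_p\le\Delta$,

$$\|r_pe_p-r_qe_q\|\le\Delta+r_p\Big(\frac{\sqrt{32L}\,\Delta}{r_p}+\frac\pi2\log_2\frac{r_q}{r_p}\Big)\le10\sqrt L\,\Delta.$$

For all $p,q$ we have $0\le\langle e_p,e_q\rangle\le e^{-L\Delta^2/r_p^2}$, and this product vanishes unless $r_q<4r_p$. Hence

$$\sum_qr_q\langle e_p,e_q\rangle^2\le4r_p\big(N^\circ(p,r_p)+1\big)\le8\kappa.$$

It follows that $\sum_{p,q}r_pr_q\langle e_p,e_q\rangle^2\le8\kappa R\le32R^2/k$.

*Projection.* Map the span of the $e_p$ to $\mathbb R^k$ by a matrix of independent $\mathcal N(0,1/k)$ entries, and let $u_p$ be the image of $e_p$. Since $k\ge CL$, the chi-squared tail bound shows that, with probability at least $3/4$, the squared norms of all $e_p$ and all $r_pe_p-r_qe_q$ are preserved within a factor 2.

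Also $\mathbb E\langle u_p,u_q\rangle^2\le\langle e_p,e_q\rangle^2+2/k$. So the matrix $\Sigma=\sum_pr_pu_pu_p^\top$ has $\mathbb E\|\Sigma\|_F^2\le34R^2/k$. By Markov's inequality, some outcome preserves the norms and satisfies

$$\operatorname{tr}\Sigma\ge R/2,\qquad\|\Sigma\|_F\le10R/\sqrt k.$$

Fix it and set $z_p=r_pu_p/(15\sqrt L)$. Then $\|z_p-z_q\|\le\|x_p-x_q\|$.

*Subspaces.* Let $\Pi$ be the orthogonal projection onto a subspace of codimension at most $k/1600$. Then

$$\operatorname{tr}((I-\Pi)\Sigma)\le\sqrt{k/1600}\,\|\Sigma\|_F\le R/4.$$

So $\sum_pr_p\|\Pi u_p\|^2\ge R/4$. As $\|u_p\|\le\sqrt2$, we get $\sum_pr_p\|\Pi u_p\|\ge R/(4\sqrt2)$.

A standard Gaussian vector $\xi$ in the subspace thus has $\mathbb E\sum_pr_p|\langle\xi,u_p\rangle|\ge R/8$ and $\mathbb E\|\xi\|\le\sqrt k$. Hence some unit vector $a$ in the subspace has $\sum_pr_p|\langle a,u_p\rangle|\ge R/(8\sqrt k)$. Divide by $15\sqrt L$. ∎

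### A.3 Proof of Theorem 1

Let $k=\lfloor M/(C_1+2)\rfloor$, where the absolute constant $C_1$ is determined below. Since $k<M$, we have $\mathrm{cost}_k>0$. Lemma 2 applies when $M\ge CL$. Let $P'$ be the output of Algorithm 1, which has dimension $d+k+1\le d+M$.

*$P'$ is a copy.* The maps $x_p\mapsto\bar g_p/W$ and $x_p\mapsto Qz_p$ are 1-Lipschitz. So squared distances grow by a factor in $[1,1+2\eta]$. Appending coordinates cannot increase the optimum.

By SVM duality,

$$\mathrm{opt}=\max\Big\{\sum_p\alpha_p-\tfrac12\Big\|\sum_p\alpha_py_px_p\Big\|^2:\ 0\le\alpha_p\le\lambda,\ \sum_p\alpha_py_p=0\Big\}.$$

At the maximum, $\sum_p\alpha_py_px_p$ is the weight vector of $g^*$. Thus $\sum_p\alpha_p=\mathrm{opt}+\frac12\|g^*\|^2\le2\,\mathrm{opt}$. The same $\alpha$ is feasible for $P'$, and $Q\bar z=0$. Therefore

$$\mathrm{opt}(P')\ge\mathrm{opt}-\frac\eta{2W^2}\Big(\sum_p\alpha_py_p\bar g_p\Big)^2\ge(1-\eta)\,\mathrm{opt}.$$

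*$P'$ is hard.* Suppose $S$ is an ε-coreset of $P'$ with $|S|+1\le k/1600$. Apply Lemma 2 to the subspace orthogonal to $\bar z$ and to the last block of every point of $S$, obtaining a unit vector $a$. Put $B=\sqrt{\mathrm{opt}/(\varepsilon\eta)}$ and define

$$g_0(x,u,z)=\frac W{\sqrt\eta}\,u,\qquad g_\pm(x,u,z)=g_0(x,u,z)\pm B\langle a,z\rangle.$$

We have $g_0(x'_p)=\bar g_p$. Clipping does not increase the hinge loss, so $H(P',g_0)\le\mathrm{opt}$. The three queries agree on $S$. Two applications of (1) give

$$\tfrac12H(P',g_\pm)\le H(S,g_0)+\varepsilon\|g_\pm\|^2\le\tfrac32\mathrm{opt}+\varepsilon\|g_0\|^2+\varepsilon\|g_\pm\|^2\le\frac{4\,\mathrm{opt}}\eta.$$

On the other hand, $y_p\bar g_p\le1$ for every $p$, and $Qa=a$. Hence

$$H(P',g_+)+H(P',g_-)\ge\lambda B\sqrt\eta\sum_p|\langle a,z_p\rangle|\ge\frac{c\,\mathrm{opt}\,\tau_k}{\sqrt{\varepsilon kL}}.$$

Together these yield $\eta^2\tau_k^2/(\varepsilon L)\le C_1k$ for an absolute constant $C_1$. Then $M\le(1+C_1)k<M$, a contradiction. So $|S|>k/1600-1\ge cM$.

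For the last claim, use $a\tau^2\ge\tau-1/(4a)$ for $a>0$. It gives $M\ge t^*-\varepsilon L/(4\eta^2)\ge t^*/2$. ∎

### A.4 Kernel Estimates and Proof of Lemma 3

Let $K=K_\nu$ with $0<\nu<1$. We have $\theta(\sigma)\le C\sigma^{-1-\nu}$ for all $\sigma$, and $\theta(\sigma)\ge c\sigma^{-1-\nu}$ for $\sigma\ge1$. Since $\rho(x,x')^2\le2\int\min\{1,\sigma\|x-x'\|^2\}\theta(\sigma)\,d\sigma$, there is a constant $C_0\ge2$ with

$$\rho(x,x')\le C_0\min\{1,\|x-x'\|\}^\nu.\tag{2}$$

Write $f^{\otimes2}(x,x')=f(x)f(x')$, and let $\preceq$ be the positive semidefinite order on kernels. We use Aronszajn's criterion [4]: $f^{\otimes2}\preceq BK$ if and only if $f=\langle w,\phi(\cdot)\rangle$ with $\|w\|^2\le B$.

Suppose $f_\sigma$ is pointwise continuous in $\sigma$ and $f_\sigma^{\otimes2}\preceq BG_\sigma$. For $a$ as in Lemma 3, the Cauchy–Schwarz inequality gives

$$\Big(\int af_\sigma\,d\sigma\Big)^{\otimes2}\preceq\Big(\int\frac{a^2}\theta\,d\sigma\Big)\int f_\sigma^{\otimes2}\theta\,d\sigma\preceq\Big(CB\int a^2\sigma^{1+\nu}d\sigma\Big)K.\tag{3}$$

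Taking $f_\sigma=G_\sigma(\cdot,x_0)$ and $B=1$, we see that bumps satisfy

$$\chi_A(x_0)=1,\qquad0\le\chi_A(x)\le e^{-A\|x-x_0\|^2},\qquad\chi_A^{\otimes2}\preceq CA^\nu K.\tag{4}$$

*Proof of Lemma 3.* Let $\Phi$ be the feature map of $G_{\sigma/2}$. Define

$$\mathsf M=\sum_{s\in X}\Phi(s)\otimes\Phi(s),\qquad\mathsf N=\mathsf M(\mathsf M+\delta I)^{-1},\qquad\Psi^X_\sigma(x)=1-\langle\Phi(x),\mathsf N\Phi(x)\rangle.$$

Since $0\preceq\mathsf N\preceq I$, the values lie in $[0,1]$. They are continuous in $\sigma$, being rational functions of kernel values with nonzero denominator.

For $s\in X$ we have $\mathsf M\succeq\Phi(s)\otimes\Phi(s)$. Thus

$$\Psi^X_\sigma(s)=\delta\langle\Phi(s),(\mathsf M+\delta I)^{-1}\Phi(s)\rangle\le\frac\delta{1+\delta},$$

which proves item 1. Item 2 follows from $\mathsf N\preceq\mathsf M/\delta$ and $\langle\Phi(x),\mathsf M\Phi(x)\rangle\le me^{-\sigma\,\mathrm{dist}(x,X)^2}$.

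Finally, $\Phi\otimes\Phi$ is a feature map of $G_\sigma$, and $\mathsf N$ has squared Hilbert–Schmidt norm at most $m$. So $(1-\Psi^X_\sigma)^{\otimes2}\preceq mG_\sigma$. Item 3 follows from (3), because constants are absorbed by the bias. ∎

### A.5 Proof of Theorem 2

Let $\ell_p=\min\{1,\mathrm{dist}(x_p,S)\}^\nu$ and $\Lambda=\sum_p\ell_p$. By (2) it suffices to bound $\Lambda$, which we may assume is positive. By symmetry, assume that the positive points contribute at least $\Lambda/2$. Use Lemma 3 with $\delta=1/(48n)$, and put $L'=\ln(2m/\delta)\le CL$.

Note that $\mathrm{opt}\ge\lambda/4$. Indeed, either $\|g^*\|\ge1/\sqrt2$, or two points with opposite labels have total hinge loss at least $2-\sqrt2\|g^*\|\ge1$.

*Step 1: a starting query.* We claim that some query $g_0$, with $g_0\le1$ everywhere, satisfies

$$Z:=H(S,g_0)+\|g_0\|^2\le C\min\{\lambda n,\ mL^\nu\mathrm{opt}\}.\tag{5}$$

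The constant query $1$ gives $Z\le2\lambda V\le3\lambda n$.

For the other bound, call $s\in S$ *good* if $y_sg^*(x_s)\ge1/2$. By (1), $H(S,g^*)\le\frac32\mathrm{opt}$. So the remaining points have total weight at most $3\,\mathrm{opt}/\lambda$. They contribute at most $12\,\mathrm{opt}$ to the loss of any query with values in $[-3,1]$.

If the good points do not include both labels, one of the constants $\pm1$ proves (5). Otherwise, by (2), good points with opposite labels at Euclidean distance $\Delta$ satisfy $1\le C_0W\min\{1,\Delta\}^\nu$. Thus $A=L'(C_0W)^{2/\nu}$ satisfies $A\ge1$ and $A\Delta^2\ge L'$. Let $X$ be the set of good positive locations, and put

$$g_0=1-4\int\omega_A(\sigma)\,\Psi^X_\sigma\,d\sigma.$$

This query has values in $[-3,1]$, and is at most $-1$ on the good negative points. The good positive points contribute at most $4\delta\lambda V\le\lambda/8\le\mathrm{opt}$. Finally, $\|g_0\|^2\le CmA^\nu\le CmL^\nu\mathrm{opt}$. This proves (5).

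*Step 2: a query that measures distance to $S$.* Let $\sigma(\ell)=L'\ell^{-2/\nu}$ and

$$D=\int_{\Lambda/(4n)}^{\max_p\ell_p}\Psi^S_{\sigma(\ell)}\,d\ell.$$

The integrand is at least $1/2$ at $x_p$ when $\ell\le\ell_p$. So $D(x_p)\ge\frac12(\ell_p-\frac\Lambda{4n})$, and the sum of $D$ over the positive points is at least $\Lambda/8$. On $S$ we have $0\le D\le\delta\Lambda$.

In the variable $\sigma$, the coefficient of $\Psi^S_\sigma$ is $a(\sigma)=\frac\nu2L'^{\nu/2}\sigma^{-1-\nu/2}$. It is supported on an interval in $[1,\infty)$ whose endpoints have ratio at most $(4n)^{2/\nu}$. Lemma 3 gives

$$\|D\|^2\le CmL'^\nu\int\frac{d\sigma}\sigma\le CmL^{1+\nu}.$$

*Step 3: comparison.* For $B>0$, let $g=g_0-BD$. Since $g_0\le1$, we have $H(P,g)\ge\lambda B\Lambda/8$. Since $V\le3n/2$, we have $H(S,g)\le H(S,g_0)+\lambda B\Lambda/32$. By (1), $\frac12H(P,g)\le H(S,g)+\varepsilon\|g\|^2$. Therefore

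$$\lambda B\Lambda/32\le Z+2\varepsilon B^2\|D\|^2\qquad\text{for all }B>0.$$

Optimizing over $B$ gives $(\lambda\Lambda)^2\le C\varepsilon\|D\|^2Z$. With (5), this is the first assertion.

The left side of that assertion is at least $\tau_m^2$. The size bounds follow from $t^*\le m+\tau_m$, $T^*\le m+\tau_m^2$ and $\mathrm{opt}\le\lambda n$. For $m>n$ they are trivial, since $t^*,T^*\le n$. ∎

### A.6 Proof of Lemma 4

Translate so that $x_0=0$. Write $\chi=\chi_A$, $\omega=\omega_A$ and $E_\sigma(x)=e^{-\sigma\|x\|^2}$. We have $(g-g(0))^{\otimes2}\preceq\|g\|^2K^0$, where

$$K^0(x,x')=\langle\phi(x)-\phi(0),\phi(x')-\phi(0)\rangle,\qquad K^0=\int\Big[(G_\sigma-E_\sigma^{\otimes2})+(1-E_\sigma)^{\otimes2}\Big]\theta\,d\sigma.$$

By Aronszajn's criterion it suffices to prove $\chi^{\otimes2}K^0\preceq CK$. Products of kernels are pointwise. By the Schur product theorem, multiplication by a positive semidefinite kernel preserves $\preceq$.

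*An auxiliary estimate.* Define $J_\sigma=\int\omega(a)\frac\sigma{a+\sigma}G_{a+\sigma}\,da$. Then

$$\int J_\sigma\theta\,d\sigma=\int_A^\infty\frac{G_s}s\Big(\int_0^s\omega(s-\sigma)\,\sigma\theta(\sigma)\,d\sigma\Big)ds\preceq CK.\tag{6}$$

To see the last step, note that the inner integral is at most $Cs^{-\nu}$. For $s\ge6A$, its support has $\sigma\ge s/2$. For $s\le6A$, it is at most $\frac CA\int_0^{6A}\sigma^{-\nu}d\sigma\le CA^{-\nu}$, because $\nu<1$.

*The first summand of $K^0$.* We have

$$G_\sigma-E_\sigma^{\otimes2}=E_\sigma^{\otimes2}\sum_{j\ge1}\frac{(2\sigma\langle x,x'\rangle)^j}{j!}\succeq0.$$

Comparing coefficients gives $E_a^{\otimes2}(G_\sigma-E_\sigma^{\otimes2})\preceq\frac\sigma{a+\sigma}G_{a+\sigma}$. By Jensen's inequality, $\chi^{\otimes2}\preceq\int\omega(a)E_a^{\otimes2}da$. Hence $\chi^{\otimes2}(G_\sigma-E_\sigma^{\otimes2})\preceq J_\sigma$, and (6) applies.

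*The second summand, for $\sigma\le A$.* Write

$$\chi(1-E_\sigma)=\int\big(\omega(s)-\omega(s-\sigma)\big)E_s\,ds.$$

The coefficient is supported in $[A,4A]$ and has absolute value at most $\sigma/A^2$. By (3), $(\chi(1-E_\sigma))^{\otimes2}\preceq C\sigma^2A^{\nu-2}K$. Integrating against $\theta$ over $(0,A]$ gives at most $CK$.

*The second summand, for $\sigma>A$.* Here $\sigma/(a+\sigma)\ge1/4$ on the support of $\omega$. So $(\chi E_\sigma)^{\otimes2}\preceq\int\omega(a)G_{a+\sigma}\,da\preceq4J_\sigma$. With (4),

$$(\chi(1-E_\sigma))^{\otimes2}\preceq2\chi^{\otimes2}+2(\chi E_\sigma)^{\otimes2}\preceq CA^\nu K+8J_\sigma.$$

Integrate, using $\int_A^\infty\theta\le CA^{-\nu}$ and (6). ∎

### A.7 Proof of Lemma 5

Assume $y_p=1$, and let $\gamma=g^*(x_p)$. If $\gamma\le1$, take $g_1=g^*$. If $g^*\ge0$ everywhere, take $g_1=1$, which at most doubles each loss.

Otherwise let $A=(C_0W/\gamma)^{2/\nu}$. By (2), every $x$ with $g^*(x)<0$ satisfies $\gamma\le C_0W\min\{1,\|x-x_p\|\}^\nu$. Hence $A\ge1$, and the bump $\chi=\chi_A$ at $x_p$ is at most $1/e$ at every such $x$. Define

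$$g_1=1+2(g^*-1)(1-\chi)=2g^*-1-2(g^*-\gamma)\chi-2(\gamma-1)\chi.$$

Then $g_1(x_p)=1$. Lemma 4 and (4) give $\|g_1\|\le CW+C\gamma A^{\nu/2}\le CW$.

It remains to check that no loss more than doubles.

- If $q$ is positive, then $h(q,g_1)=2(1-\chi(x_q))h(q,g^*)$.
- If $q$ is negative and $g^*(x_q)<0$, then $2(1-\chi(x_q))\ge1$, so $g_1(x_q)\le g^*(x_q)$.
- If $q$ is negative and $g^*(x_q)\ge0$, then $1+g_1(x_q)\le2+2[g^*(x_q)-1]_+\le2h(q,g^*)$. ∎

### A.8 Proof of Theorem 3

*Upper bounds.* Let $X\subseteq P$ consist of points with the label of $p$, and let $c_X$ be their mean in feature space. Since $\|g\|/F(P,g)\le\sqrt{2/\mathrm{opt}}$, Jensen's inequality gives, for any kernel,

$$s(p)\le\frac1{|X|}+\frac{\sqrt2}\kappa\,\|\phi(x_p)-c_X\|.\tag{7}$$

Taking for $X$ the closed ball of radius $r_p$ in the class of $p$ gives $s(p)\le3r_p/\kappa$. Taking the parts of an optimal $k$-median clustering, split by label, gives $\mathfrak S\le2k+2\sqrt2\,\tau_k$. So $\mathfrak S\le3t^*$.

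*Lower bounds.* Assume $y_p=1$, and put $B=Wr_p/(C_0L^{\nu/2})$. If $r_p\le C_0$, let $\chi$ be the bump at $x_p$ with $A=L(C_0/r_p)^{2/\nu}$. Otherwise let $\chi=1$; the open ball of radius $r_p$ then contains the whole class.

In both cases, (2) and (4) show that $\|B\chi\|\le CW$, and that $\chi\le e^{-L}$ outside the open ball. Hence

$$\sum_{q:\,y_q=1}\chi(x_q)\le N^\circ(p,r_p)+1\le2\kappa/r_p.$$

Let $g=g_1-B\chi$, with $g_1$ from Lemma 5. Subtracting $B\chi$ does not increase the loss of negative points. It adds at most $2\lambda B\kappa/r_p\le C\,\mathrm{opt}$ to the loss of positive points. Thus $F(P,g)\le C\,\mathrm{opt}$, while $h(p,g)\ge B$. Therefore

$$s(p)\ge\frac{\lambda B}{C\,\mathrm{opt}}\ge\frac{c\,r_p}{\kappa L^{\nu/2}}.$$

Finally, apply Lemma 1 to each class and unite the two sets of centers. This gives $\sum_pr_p\ge\kappa t^*/4$. ∎

### A.9 Proofs of Lemma 6 and Corollary 1

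*Item 1.* Let $P_1,\dots,P_k$ be an optimal $k$-median partition, decreasing $k$ if some part is empty. Let $\zeta_p$ be $\phi(x_p)$ minus the centroid of its part. Then $\Lambda:=\sum_p\|\zeta_p\|\le2\,\mathrm{cost}_k$. Draw $p_1,\dots,p_m$ independently from

$$q(p)=\frac1{2k|P_j|}+\frac{\|\zeta_p\|}{2\Lambda}\qquad(p\in P_j),$$

and give each draw weight $1/(mq(p_i))$. If $\Lambda=0$, use twice the first term.

Let $\xi_i$ be independent random signs. The contraction principle [12, Theorem 4.12] states that $\mathbb E\sup_t|\sum_i\xi_i[t_i]_+|\le2\,\mathbb E\sup_t|\sum_i\xi_it_i|$, for $t$ in any bounded set. With symmetrization, it gives

$$\mathbb E\sup_g\frac{|H(S,g)-H(P,g)|}{F(P,g)}\le4\,\mathbb E\sup_g\frac\lambda{mF(P,g)}\Big|\sum_i\xi_i\frac{1-y_{p_i}g(x_{p_i})}{q(p_i)}\Big|.\tag{8}$$

For $p\in P_j$, write $g(x_p)=b_j+\langle w,\zeta_p\rangle$, where $b_j$ is the mean of $g$ on $P_j$. Split the sum in (8) into the terms coming from $1$, from $b_j$ and from $\zeta_p$. Conditionally on the sample, the products $\xi_iy_{p_i}$ are again independent signs.

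Mixedness gives $\lambda\sum_j|P_j|(1+|b_j|)\le\mu F(P,g)$. So each of the first two terms contributes at most $4\mu\,\mathbb E\max_j|X_j|$, where

$$X_j=\frac1{m|P_j|}\sum_{i:\,p_i\in P_j}\frac{\xi_i}{q(p_i)}.$$

Each $X_j$ is a sum of $m$ independent centered variables bounded by $2k/m$, with total variance at most $2k/m$. By Bernstein's inequality, $\mathbb E\max_j|X_j|\le C\sqrt{k\ln(2k)/m}$ when $m\ge k\ln(2k)$.

Since $\|\zeta_p\|/q(p)\le2\Lambda$, the third term contributes at most $8\lambda\Lambda\sqrt{2/(m\,\mathrm{opt})}\le C\tau_k/\sqrt m$. The regularizer adds a relative error of at most $|V/n-1|$, whose second moment is at most $2k/m$. As $\mu\ge1$, the expected total error is at most $\varepsilon$ for the stated $m$.

*Item 2.* Use $[1-u]_++[1+u]_+\ge1+|u|$.

*Item 3.* Let $\xi_p=y_p-\mathbb Ey_p$, and let $\bar\phi$ be the mean feature vector. By Chebyshev's inequality, with probability at least $0.99$ both $|\sum_p\xi_p|$ and $\|\sum_p\xi_p(\phi(x_p)-\bar\phi)\|$ are at most $C\sqrt n$. On this event, every query $g$ satisfies

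$$\Big|\sum_p\xi_pg(x_p)\Big|\le C\big(Y/\sqrt n+\sqrt n\,\|g\|\big),\qquad Y:=\sum_p|g(x_p)|.$$

Also $h(p,g)\ge\frac12(|g(x_p)|-y_pg(x_p))\ge\beta|g(x_p)|-\frac12\xi_pg(x_p)$. For $n\ge C/\beta^2$ it follows that $\beta Y/2\le\sum_ph(p,g)+C\sqrt n\|g\|$. Using $n\le\sum_ph(p,g)+Y$ and $\lambda\le1$,

$$\lambda(n+Y)\le\frac5\beta H(P,g)+\frac C\beta\lambda\sqrt n\,\|g\|\le\frac5\beta H(P,g)+\frac{\lambda n}2+\frac C{\beta^2}\|g\|^2.$$

Rearranging proves the claim. ∎

*Proof of Corollary 1.* The upper bounds follow from Lemma 6, since the minimizer in $T^*$ has $k\le n$ and copies of doubled sets are doubled. A μ-mixed set has $\lambda n\le\mu\,\mathrm{opt}$, so Theorem 2 gives the first lower bound. Theorem 1 with $\varepsilon=\eta=1/2$ gives the second, because then $M\ge T^*/(2L)$. ∎

### A.10 Proof of Proposition 1

For a doubled set with $\lambda=1$, each pair of points has loss at least 2, with equality at $g=0$. So $\mathrm{opt}=n$ and $\kappa=\sqrt n$. In lower bounds on $\mathrm{cost}_k$ we may place the centers at data points, losing a factor 2.

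*Cube.* A Hamming ball of radius $d/20$ has at most $2^{0.29d}$ vertices. So for $k\le\sqrt n$, at least half of the vertices lie outside all such balls around the centers. These vertices are at $\rho$-distance at least $c$ from every center. Hence $t^*\ge c\sqrt n$. Taking $k=1$ gives $t^*\le1+\sqrt n$.

Expand $\phi$ on the cube in the Walsh basis, with vector coefficients $\hat\phi(I)$ for $I\subseteq[d]$. These are orthogonal, because $K$ is invariant under coordinate sign changes. For adjacent vertices $x,x'$, (2) gives

$$\frac4d\sum_I|I|\,\|\hat\phi(I)\|^2=\rho(x,x')^2\le Cd^{-\nu}.$$

So at every vertex, the part of $\phi$ of degree above $d/20$ has norm at most $Cd^{-\nu/2}$. Each Walsh coefficient of a query $g$ is at most the average $\mathbb E|g|$ in absolute value. Therefore

$$|g(x)|\le2^{0.29d}\,\mathbb E|g|+Cd^{-\nu/2}\|g\|.$$

Since $F(P,g)\ge\frac12\|g\|^2+\frac n2(1+\mathbb E|g|)$, we obtain $\mathfrak S\le C(n^{0.29}+\sqrt n\,d^{-\nu/2})$. Theorem 3 gives the matching lower bound.

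*Line.* All the listed kernels satisfy $\rho(x,x')\ge c|x-x'|$ on $[0,1]$. So $\mathrm{cost}_k\ge cn/k$ for $k\le\sqrt n$, and $t^*\ge cn^{1/4}$.

For a Matérn kernel with $\nu>1$, choose $a\in(1,2]$ with $a<\nu$, so that $\int\sigma^a\theta\,d\sigma<\infty$. For the Gaussian kernel, $\theta$ is a point mass and we take $a=2$. Since $6-8e^{-u}+2e^{-4u}\le C\min\{1,u^2\}\le Cu^a$,

$$\|\phi(x-\Delta)+\phi(x+\Delta)-2\phi(x)\|^2=\int\big(6-8e^{-\sigma\Delta^2}+2e^{-4\sigma\Delta^2}\big)\theta\,d\sigma\le C\Delta^{2a}.$$

Fix an integer $J\ge1$. Apply (7) to the $2j+1$ consecutive points of the same label centered at $p$, with $j\le J$ as large as the endpoints allow. Summing over $p$ gives

$$\mathfrak S\le C\big(n/J+\log n+\sqrt n\,(J/n)^a\big).$$

Choosing $n/J$ of order $n^{1/(2+2a)}$ gives $\mathfrak S=O(n^{1/(2+2a)})$, and $1/(2+2a)<1/4$. For the linear kernel the last term is absent, and $J=n$ gives $\mathfrak S=O(\log n)$. ∎
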